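# The Asymptotic Capacity Region of Isotropic Massive MIMO Downlinks with Signal Constraints and Limited Receiver CSI

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the capacity region of a $K$-user massive MIMO downlink, up to $o(K)$ in total rate, when the transmit signal is confined to an arbitrary compact set of energy $O(K)$. This covers one-bit, constant-envelope and peak-limited transmission, as well as antenna selection. The fading is independent across blocks of any fixed length, and its law is invariant under unitary mixing of the users. The transmitter knows the channels in advance. The users know the channel Gramians and may receive $O(K)$ further nats of channel information per block. We show that a weighted Generalized Least-Square-Error (GLSE) precoder with dirty-paper shaping attains the region, and that the boundary is a nested integral of the GLSE distortion. The converse holds for codes of every length. For slot-wise constraints, the sum capacity per user and slot is asymptotically independent of the coherence length. For bi-unitarily invariant fast fading, one-bit transmitters lose at least 1.96 dB over the whole region at every fixed noise level. For peak-limited antennas in Rayleigh fading with equal noise levels, we obtain a scalar formula for the sum capacity.

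## I. Introduction

Inexpensive radio hardware restricts the signals that a large antenna array can emit. Bereyhi, Sedaghat, Müller and Fischer [1], building on [2], treat these restrictions together through GLSE precoding. Their precoder sends the admissible signal whose image under the channel is closest to the data. They predict its distortion by the replica method and convert the distortion into an achievable rate.

### A. From Distortion to Capacity

Rates, distortions or error probabilities are also known for particular constant-envelope [3] and quantized precoders [4]–[6]. These results do not separate the loss caused by the hardware from the loss caused by the scheme. That requires the capacity region.

Under a power constraint, dirty-paper coding achieves the region [7]. The converse there is tight because Gaussian inputs are admissible. For a discrete or peak-limited array they are not, and the broadcast channel is not degraded. We know of no published characterization of the region for such arrays when the number of users is proportional to the number of antennas.

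### B. Block-wise Precoding

Appendix D of [1] proposes to precode several slots jointly, for instance so that they share one set of active antennas. This raises two more questions. Is least squares the right criterion for a block? Does joint precoding raise the capacity when the constraint itself does not couple the slots?

### Contributions and Analytic Tools

For the isotropic model with limited receiver channel state information (CSI) in Section II, we show that shaped block-wise GLSE precoding asymptotically achieves the whole capacity region. The same outer bound holds with full receiver CSI for precoders with bounded block length and bounded data alphabets. For the sum capacity, the answer to the second question is no.

Achievability uses the coding of Gel'fand and Pinsker [8] and Marton [9]. For equal weights, our integral is the Wills functional in Hadwiger's form [11], which Mourtada [12] connected to universal coding.

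The main work is the converse. It replaces the users of an arbitrary code, one at a time, by users with a quadratic metric. Each replacement is an interpolation in the style of Guerra [13]. Concentrating overlaps by maximizing over a perturbation is an idea of Mourrat [14], who relied on Panchenko's synchronization [15]. Conditional overlap concentration without the Ghirlanda–Guerra identities is discussed by Engler and Ko [16]. We prove the version we need directly, with a covariance estimate of stochastic localization type [17]. Its error does not depend on the code length. No replica assumption is used.

### Notations

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the spectral norm, and $^*$ for the conjugate transpose. Also, $[n]=\{1,\dots,n\}$ and $U^k=(U_1,\dots,U_k)$. Differential entropy, mutual information and relative entropy are $\mathrm h$, $I$ and $D$, in nats. Conditional relative entropies are averaged over the condition. The standard complex Gaussian law is $\gamma$.

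## II. Problem Formulation

A base station with $N$ antennas sends independent messages $M_1,\dots,M_K$ over $n$ blocks of $B$ slots:
$$Y_t=H_tX_t+Z_t\in\mathbb C^{K\times B},\qquad t\in[n].\tag{1}$$
User $k$ observes row $k$ of every block, and $y_k$ denotes these observations. We fix $B$ and a constant $c\ge1$, and assume the following.

(a) The $H_t$ are independent copies of an *isotropic* matrix $H\in\mathbb C^{K\times N}$. This means that $OH$ has the law of $H$ for every unitary $O$. Moreover, $\mathbb E\|H\|^2\le c$.

(b) Each $X_t$ lies in a nonempty compact set $\mathcal A\subset\mathbb C^{N\times B}$ on which $|X|^2\le cK$.

(c) The noise entries are independent of each other and of everything else. Those of user $k$ are $\mathcal{CN}(0,\sigma_k^2)$ with $\sigma_k^2\ge1/c$.

(d) The users know the Gramians $\Gamma_t=H_t^*H_t$ and side information $S$. The transmitter knows $(H^n,S)$ in advance, and this pair is independent of the messages. The designer may choose any $S$ with $I(S;H^n\mid\Gamma^n)\le cnK$.

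Except in Section IV, every $o(K)$ term depends only on $K$, $B$ and $c$.

Let $a_k\in\mathbb C^B$ be row $k$ of $HX$, written as a column. Given user weights, we label the users so that $1\ge\mu_1\ge\dots\ge\mu_K>0$.

**Definition 1 (Weighted GLSE precoder).** For positive semidefinite $B\times B$ matrices $J=(J_1,\dots,J_K)$ and inputs $u_k\in\mathbb C^B$, let
$$\mathrm{glse}(u)\in\operatorname*{argmin}_{X\in\mathcal A}\ \sum_k\mu_k\,|u_k-J_k^{1/2}a_k|^2.\tag{2}$$

**Definition 2 (Free energy).** Let $-L_K(u^K)$ be the minimum in (2), and define
$$L_{k-1}(u^{k-1})=\mu_k\log\int_{\mathbb C^B}e^{L_k(u^k)/\mu_k}\,\frac{\mathrm du_k}{\pi^B}.\tag{3}$$
The free energy is $L(\mu,J\mid H)=L_0$.

### A. Special Cases

With unit weights and a common scalar $J$, (2) is the block-wise precoder of [1] with a hard constraint as its penalty.

The set $\mathcal A=\mathbb X^{N\times B}$ describes a per-antenna alphabet $\mathbb X$. Limiting the number of nonzero rows of $X$ describes antenna selection that is held fixed over a block.

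Assumption (a) covers Rayleigh fading with bounded transmit correlation and load. It also covers bi-unitarily invariant channels with any bounded spectrum. Unequal path losses are absorbed into the $\sigma_k$.

### B. Performance Measures

Let $\mathcal C(\mu)$ be the supremum of $\sum_k\mu_kR_k$ over rates, in nats per block, that are achievable with vanishing error as $n\to\infty$. These numbers determine the capacity region. We compare them with
$$\mathcal G(\mu)=\mathbb E\,\max_J\Big\{\mathbb E\big[L(\mu,J\mid H)\,\big|\,\Gamma\big]-\sum_k\mu_k\sigma_k^2\operatorname{tr}J_k\Big\},\tag{4}$$
where the maximum is over $J_k\succeq0$ with $\sigma_k^2\operatorname{tr}J_k\le2B$.

For fixed $H$, the Gibbs variational principle applied to each step of (3) gives
$$L(\mu,J\mid H)=\max\sum_k\mu_k\Big[\mathrm h(U_k\mid U^{k-1})-B\log\pi-\mathbb E|U_k-J_k^{1/2}a_k|^2\Big].\tag{5}$$
The maximum is over laws of $(U^K,X)$ with $X\in\mathcal A$ and finite second moments. It is attained when $U_k$ has conditional density $\pi^{-B}e^{(L_k-L_{k-1})/\mu_k}$ and $X=\mathrm{glse}(U)$. We call this choice *shaped GLSE precoding*.

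**Lemma 1.** For any bounded measurable $J=J(\Gamma)$, shaped GLSE precoding achieves a weighted sum rate of at least $\mathbb E[L-\sum_k\mu_k\sigma_k^2\operatorname{tr}J_k]$. Isotropy and $S$ are not needed. If $J$ is constant, the users need no CSI.

*Proof.* Use successive Gel'fand–Pinsker coding, with $(H,U^{k-1})$ as the state of user $k$. By [8]–[10], with the usual quantization of continuous alphabets, user $k$ achieves the positive part of
$$I(U_k;y_k,\Gamma)-I(U_k;U^{k-1},H)=\mathrm h(U_k\mid U^{k-1},H)-\mathrm h(U_k\mid y_k,\Gamma).$$
For a user with zero rate, the sequence is simply drawn from its conditional law. Next,
$$\mathrm h(U_k\mid y_k,\Gamma)\le B\log\pi+\mathbb E|U_k-J_k^{1/2}y_k|^2.$$
The noise contributes $\sigma_k^2\,\mathbb E\operatorname{tr}J_k$ to the last term, so (5) gives the claim. For constant $J$, omit $\Gamma$ throughout. ∎

### C. Properties of the Free Energy

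**Lemma 2.** Fix $H$.

1. Setting some of the $J_k$ to zero does not increase $L$.
2. As a function of the linear map $T:X\mapsto(J_k^{1/2}a_k)_k$, the free energy is Lipschitz in the Frobenius norm, with constant $2\max_{\mathcal A}|X|$.
3. $L$ is concave under Minkowski averages of $\mathcal A$.
4. Suppose that $\mu=\mathbf 1$ and that $\mathcal A=\mathcal A_1^B$ constrains each column separately. Then deleting the off-diagonal entries of all $J_k$ does not decrease $L$.

*Proof.* See Appendix A. ∎

We also use concentration on the unitary group [19]. If $f$ is $\lambda$-Lipschitz in the Frobenius norm and $O$ is a $p\times p$ Haar unitary, then
$$\log\mathbb E\,e^{s(f(O)-\mathbb Ef(O))}\le C_0s^2\lambda^2/p\tag{6}$$
for all real $s$, with an absolute constant $C_0$.

## III. Asymptotic Optimality of GLSE Precoders

### A. The Capacity Region

**Proposition 1.** Under (a)–(d), uniformly in the weights,
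$$\mathcal G(\mu)\le\mathcal C(\mu)\le\mathcal G(\mu)+o(K).\tag{7}$$
More precisely, every code of every length $n$ satisfies
$$\frac1n\sum_k\mu_k\,I(M_k;y_k\mid\Gamma^n,S)\le\mathcal G(\mu)+o(K).\tag{8}$$

*Proof.* Section V proves (8). Fano's inequality and Lemma 1 then give (7). ∎

By the minimax theorem, (7) has a geometric form. Every point of the capacity region can be achieved by time sharing between shaped GLSE precoders, after its rates are lowered by a total of $o(K)$.

### B. Fully Informed Receivers

The performance measure of [1] is the mutual information conditioned on the whole channel matrix. For bounded data alphabets, it obeys the same bound.

**Proposition 2.** Assume (a)–(c). Let $s_1,\dots,s_K$ be independent of each other and of $H$, each with at most $c$ values. Every block precoder $X=X(s^K,H)\in\mathcal A$ satisfies
$$\sum_k\mu_k\,I(s_k;y_k\mid H)\le\mathcal G(\mu)+o(K).$$

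*Proof.* See Section V-F. ∎

### C. Slot-wise Constraints

For a compact set $\mathcal S\subset\mathbb C^K$, define the Wills functional
$$W(\mathcal S)=\pi^{-K}\int e^{-\operatorname{dist}(u,\mathcal S)^2}\,\mathrm du.$$

**Proposition 3.** Assume (a)–(d) with $\mathcal A=\mathcal A_1^B$, and let $\mathcal C_B$ be the sum capacity per block. Then $\mathcal C_B=B\,\mathcal C_1+o(K)$. If also $\sigma_k=\sigma$ for all $k$, then
$$\mathcal C_1=\mathbb E\max_{0\le J\le2/\sigma^2}\Big\{\log W\big(\sqrt J\,H\mathcal A_1\big)-K\sigma^2J\Big\}+o(K).\tag{9}$$

*Proof.* See Section V-F. ∎

### D. Discussion

In [1], the precoder input is i.i.d. Gaussian. In the setting of (9), the same unweighted slot-wise precoder becomes asymptotically optimal once its input is drawn from the Gibbs distribution of its own distortion.

Three limits of these results should be noted.

- They do not cover fully informed receivers with codes of unbounded length, or coherence lengths that grow with $K$ at a prescribed rate.
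- They make no claim about the complexity of (2) or of the shaping.
- Formula (4) is a one-block integral with no optimization over codes or auxiliary distributions, but we do not reduce it to a scalar expression for nonconvex alphabets.

## IV. Applications

### A. The Unavoidable Power Loss

Let $\mathcal C_{\rm DPC}(\mu\mid H,P)$ be the weighted sum capacity of the fixed channel $H$ with full CSI and average total power $P$. It is attained by dirty-paper coding [7].

**Proposition 4.** Assume (a)–(d) with $B=1$, and suppose that the law of $H$ is also invariant under right multiplication by unitaries. Put $w=\mathbb E\max_{x\in\mathcal A}\operatorname{Re}\vartheta^*x$, where $\vartheta$ is uniform on the unit sphere of $\mathbb C^N$. As $K,N\to\infty$, uniformly in $\mu$,
$$\mathcal C(\mu)\le\mathbb E\,\mathcal C_{\rm DPC}(\mu\mid H,w^2)+o(K).$$

*Proof.* Write $H=O\Sigma U$ with $O,\Sigma,U$ independent and $O,U$ Haar. Fix $\Sigma$.

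By Lemma 2(2), $\mathbb E_OL$ is $C\|\Sigma\|\sqrt K$-Lipschitz in $U$ and in the vector $(\sqrt{J_k})_k$. The range of this vector has an $\epsilon\sqrt K$-net with $e^{C_\epsilon K}$ points. By (6), moving the maximum in (4) outside $\mathbb E_U$ therefore costs at most
$$\|\Sigma\|\big(C\epsilon K+C_\epsilon K/\sqrt N\big).$$

Minkowski averages of independent copies of $U\mathcal A$ eventually lie in any centered ball of radius greater than $w$, by the law of large numbers for their support functions. Lemma 2(3) then bounds $\mathbb E_UL$ by the free energy of the ball of radius $w$. For that ball and a fixed channel, Lemma 1 gives $L-\sum_k\mu_k\sigma_k^2J_k\le\mathcal C_{\rm DPC}$. Average over $\Sigma$ and let $\epsilon\to0$. ∎

For $\mathcal A=\mathbb X^N$, we have $w^2/N\to(\mathbb E\max_{x\in\mathbb X}\operatorname{Re}\bar gx)^2$ with $g\sim\gamma$. For antenna selection, the limit is the fraction of the energy of $\vartheta$ in its largest entries. With total power $N\le cK$, this gives the following values.

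| Constraint | $\lim w^2/N$ |
|---|---|
| One-bit converters | $2/\pi$, a loss of 1.96 dB |
| $M$-PSK | $\frac\pi4\left(\frac M\pi\sin\frac\pi M\right)^2$ |
| Constant envelope | $\pi/4$, a loss of 1.05 dB |
| A fraction $\eta$ of active antennas | $\eta\,(1+\log(1/\eta))$ |

The factor $2/\pi$ is familiar from particular schemes [5]. Proposition 4 shows that no code in this model avoids it, at any fixed noise level or any point of the region.

### B. Peak-Limited Transmission

**Proposition 5.** Let $H$ have i.i.d. $\mathcal{CN}(0,1/N)$ entries, with $K/N\to\alpha\in(0,\infty)$ and $\sigma_k=\sigma$. Let $\mathcal A=\mathbb X^{N\times B}$, where $\mathbb X$ is a centrally symmetric convex body with perimeter $2p$ and area $A>0$. Under (d), or with no receiver CSI, the sum capacity per user and slot converges to
$$\max_{0\le\tau\le\min(1,1/\alpha)}\ \inf_{s>0}\Big\{\frac1\alpha\log(1+ps+As^2)+\tau\log\frac{\alpha\tau}{\pi e^2\sigma^2s^2}-(1-\tau)\log(1-\tau)\Big\}.\tag{10}$$

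A peak power $P$ corresponds to $p=\pi\sqrt P$ and $A=\pi P$.

*Proof.* We evaluate (9). For a convex set, $W=\sum_j\pi^{-j/2}V_j$, where $V_j$ are the intrinsic volumes [11], [12]. Moreover, $V_j(\mathbb X^N)$ is the coefficient of $s^j$ in $(1+ps+As^2)^N$.

A centrally symmetric planar convex body is a zonoid. The formula for the intrinsic volumes of zonoids [20, Sec. 5.3] therefore expresses $V_j(H\mathbb X^N)/V_j(\mathbb X^N)$ as an average of Jacobians of $H$. They are taken on $j$-dimensional products of copies of $\{0\}$, real lines and $\mathbb C$, and the averaging law does not depend on $H$.

Consider such a subspace with $j_2$ copies of $\mathbb C$. By Gram–Schmidt, its Jacobian has the law of
$$\prod_{i=0}^{j_2-1}\frac{G_{K-i}}N\ \prod_{i=2j_2}^{j-1}\Big(\frac{G_{K-i/2}}N\Big)^{1/2},$$
where the $G_a$ are independent gamma variables with shape $a$. Put $j=2K\tau$. Both the expected logarithm and the logarithm of the expectation equal
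$$K\big[\tau\log\alpha-\tau-(1-\tau)\log(1-\tau)\big]+o(K).$$
The method of types gives, uniformly in $j$,
$$\log V_j(\mathbb X^N)=\inf_s\big\{N\log(1+ps+As^2)-j\log s\big\}+o(K).$$
Finally, $(J/\pi)^{j/2}e^{-K\sigma^2J}$ has its maximum $(\tau/(\pi e\sigma^2))^{K\tau}$ at $J=\tau/\sigma^2$.

For the upper bound, maximize each of the at most $2K+1$ terms separately and use $\mathbb E\log\le\log\mathbb E$. For the lower bound, keep one term and its constant $J$, and apply Jensen's inequality to the average over subspaces. By Lemma 1, this constant choice needs no receiver CSI. ∎

## V. Large-System Analysis

### A. Reductions

Fix $\delta$ such that $1/\delta\ge2$ is an integer. We call a change *negligible* if, for large $K$, it is at most $\varepsilon(\delta)nK$, where $\varepsilon(\delta)\to0$ as $\delta\to0$.

Suppose an observation is enlarged by $p$ entries $a+Z$, with fresh noise of variance $s$. The mutual information then increases by at most
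$$p\log\Big(1+\frac{\mathbb E|a|^2}{ps}\Big)\le\frac{\mathbb E|a|^2}{s}.\tag{11}$$

*Weights.* Round each weight up to the nearest $\mu_k'$ with $1/\mu_k'\in\{1,1+\delta,\dots,1/\delta\}$. Then $0\le\mu_k'-\mu_k\le\delta$, and the left side of (8) does not decrease.

Given $\Gamma$, take the optimal $J$ and the optimal laws in (5) for $\mu'$. The value in (4) is $\sum_k\mu_k'\rho_k$, where
$$\rho_k=\mathrm h(U_k\mid U^{k-1},H)-B\log\pi-\mathbb E|U_k-J_k^{1/2}y_k|^2\le I(U_k;y_k)\le c\,\mathbb E|a_k|^2.$$
If $\rho_k<0$, set $J_k=0$ and replace $U_k$ by an independent standard Gaussian. This makes $\rho_k=0$ and lowers no other $\rho_j$. Using the resulting law with the weights $\mu$ shows that $\mathcal G(\mu')\le\mathcal G(\mu)+\delta c^3K$. We may therefore assume $\mu=\mu'$.

*Blocks and users.* Discard the blocks with $\|H_t\|^2>c/\delta$, and discard the last $d=\lceil\delta K\rceil$ users. The loss is negligible by (11), Markov's inequality and Jensen's inequality. We call the remaining users *active*.

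*Finite signal sets.* By isotropy, we may write $H_t=O_t\bar H_t$. Here $\bar H_t$ is a function of $\Gamma_t$, and the $O_t$ are independent Haar unitaries, independent of $\Gamma^n$. We generate $S$ from $H^n$.

For each retained block, take a $\delta\sqrt K$-net $\mathcal B_t\subset\bar H_t\mathcal A$. It can be chosen so that
$$\log\#\mathcal B_t\le C_\delta K,\qquad |b|^2\le C_\delta K\quad\text{for }b\in\mathcal B_t.$$
Let $b_t$ be the net point nearest to $\bar H_tX_t$. Split the noise into independent parts $Z'$ and $Z''$ with variances $(1-\delta)\sigma_k^2$ and $\delta\sigma_k^2$. Reveal to each user its rows of $O_tb_t+Z_t'$ and of $O_t(\bar H_tX_t-b_t)+Z_t''$ separately. By (11), the second parts contribute at most $c\delta nK$.

From now on, $\sigma_k^2$ denotes the reduced variance, $a_{k,t}$ denotes row $k$ of $O_tb_t$, and $y_k$ denotes the first part of the observation. Condition on $(\Gamma^n,S)$. Let $D_0$ be the relative entropy of the conditional law of $O^n$ from Haar measure, so that $\mathbb ED_0\le cnK$.

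We will prove that, for every $\epsilon>0$ and all $K\ge K_0(B,c,\delta,\epsilon)$,
$$\sum_{k\text{ active}}\mu_kI(M_k;y_k)\le\sum_t\max_J\Big\{\mathbb E_OL^{(t)}(\mu,J\mid O)-\sum_k\mu_k\sigma_k^2\operatorname{tr}J_k\Big\}+\epsilon(nK+D_0).\tag{12}$$
Here $O$ is Haar, $L^{(t)}$ is the free energy with signal set $\mathcal B_t$, and the maximum is over $\sigma_k^2\operatorname{tr}J_k\le B$.

This implies (8). Indeed, $L$ increases with the signal set, and restoring the noise variances costs at most $2\delta BnK$. Discarded blocks can be added on the right because $J=0$ has value zero. It remains to average and let $\epsilon,\delta\to0$.

To prove (12), we choose in order an integer $\beta>1/\delta$, a truncation level $\Lambda$, a number of levels $r$, and then $K$. Constants $C$ may depend on $B,c,\delta,\beta,\Lambda$, but never on $r$, $K$ or $n$. A quantity $\epsilon_\Lambda$ tends to zero as $\Lambda\to\infty$ for fixed $B,c,\delta,\beta$, uniformly in everything else.

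### B. A Nested Functional

Let $m_0,\dots,m_r$ descend from $\beta$ to $1$ and then ascend to $\beta$, in steps
$$\Delta_\ell=m_{\ell+1}-m_\ell=\pm\Delta,\qquad \Delta=2(\beta-1)/r.$$
We take $\delta/\Delta$ to be an integer. Each user then has a level $\ell_k$ on the ascending half with $m_{\ell_k}=1/\mu_k$.

Let $\omega_0,\dots,\omega_r$ be independent, with laws $P_\ell$ and filtration $\mathcal F_\ell$. For a function $F(\omega)$, set
$$F_r=F,\qquad F_{\ell-1}=\frac1{m_\ell}\log\mathbb E_{\omega_\ell}e^{m_\ell F_\ell},\qquad\Phi[F]=F_{-1}.$$
The *tilted law* $Q$ has density $\exp\sum_\ell m_\ell(F_\ell-F_{\ell-1})$. We write $\mathbb E_Q^{(\ell)}$ for the expectation over two samples of $Q$ that share $\omega_0,\dots,\omega_\ell$ and are conditionally independent afterwards. A prime marks the second sample.

The functional $\Phi$ is monotone and convex. It is additive over functions of disjoint independent families of variables. We need four further facts.

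**Variational formula.** The Gibbs principle at each level gives
$$\Phi[F]=\max_{Q'}\Big\{\mathbb E_{Q'}F-\sum_\ell\frac1{m_\ell}D\big(Q'_{\omega_\ell\mid\omega_{<\ell}}\big\|P_\ell\big)\Big\},\tag{13}$$
with maximizer $Q$. This holds for any positive exponents.

**Derivatives.** The first derivative of $s\mapsto\Phi[F+sY]$ at zero is $\mathbb E_QY$. The second is
$$\sum_\ell m_\ell\,\mathbb E_Q\big(\mathbb E_Q[Y|\mathcal F_\ell]-\mathbb E_Q[Y|\mathcal F_{\ell-1}]\big)^2\ \ge\ \operatorname{Var}_QY.\tag{14}$$

**Integration by parts.** Let $z$ be a real standard Gaussian coordinate of $\omega_\ell$. For $j\ge\ell$ we have $\partial_zF_j=\mathbb E_Q[\partial_zF|\mathcal F_j]$. Hence, also conditionally on $\mathcal F_{\ell-1}$,
$$\mathbb E_Q[zf]=\mathbb E_Q\Big[\partial_zf+f\Big(\beta\,\partial_zF-\sum_{j=\ell}^{r-1}\Delta_j\,\mathbb E_Q[\partial_zF|\mathcal F_j]\Big)\Big].\tag{15}$$

**Bounded changes.** If $|F-\tilde F|\le C$, then $|F_\ell-\tilde F_\ell|\le C$ for all $\ell$. Sum the exponent of the density by parts and use $\sum_\ell|\Delta_\ell|\le2\beta$. This shows that the two tilted laws have density ratios bounded above and below. The same holds for their conditional laws given any $\mathcal F_\ell$, and hence for their two-sample laws.

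Apart from explicit quadratic forms, all our functions have at most linear growth in the Gaussian variables. This justifies the differentiations.

### C. Overlap Concentration and Decoupling

Let $x=x(\omega)$ be a matrix with $B$ columns and $|x|^2\le C_\delta$. For deterministic matrices $0\preceq q_0\preceq\dots\preceq q_r$, put
$$\mathcal E_Q(x,q)=\mathbb E_Q|x^*x-q_r|+\Delta\sum_{\ell<r}\mathbb E_Q^{(\ell)}|x^*x'-q_\ell|.$$

**Lemma 3.** There are perturbations $\Pi_\theta$, depending only on $x$ and on new Gaussian variables, with the following property. For every bounded $F$, the maximum
$$\Phi^\star[F]=\max_\theta\big\{\Phi[F+\Pi_\theta]-\beta|\theta|^2\big\}$$
exists, and $|\Phi^\star[F]-\Phi[F]|\le Cr^5$. At a maximizer, let $Q$ be the tilted law, $\hat x_\ell=\mathbb E_Q[x|\mathcal F_\ell]$ and $q_\ell=\mathbb E_Q\hat x_\ell^*\hat x_\ell$. Then
$$\mathcal E_Q(x,q)\le Cr^{-1/4}.$$
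The constants do not depend on $F$.

*Proof.* First let $B=1$ and rescale so that $|x|\le1$. Regard $x$ as a real vector. Put $\Theta=r^2$, add a real standard Gaussian vector $z_\ell$ at each level $\ell\ge1$, and set
$$\Pi_\theta=\Theta\theta_0|x|^2+\sum_{\ell=1}^r(\Theta+\theta_\ell)\,z_\ell\cdot x.$$

*Step 1: the maximizer.* By (15),
$$\mathbb E_Q[z_\ell\cdot x\,|\,\mathcal F_{\ell-1}]=(\Theta+\theta_\ell)\,\mathbb E_Q[T_\ell\,|\,\mathcal F_{\ell-1}],\qquad T_\ell=\beta|x|^2-\sum_{j=\ell}^{r-1}\Delta_j|\hat x_j|^2.\tag{16}$$
Moreover,
$$\mathbb E_QT_\ell=m_\ell q_\ell+\sum_{j>\ell}m_j(q_j-q_{j-1})\in[0,\beta].$$
Integrating the first derivatives gives
$$\Phi[F+\Pi_\theta]-\Phi[F]\le\Theta|\theta_0|+\frac\beta2\sum_{\ell\ge1}(\Theta+\theta_\ell)^2,$$
and shows that the left side is nonnegative at $\theta=0$. This proves the existence of the maximum and the bound $Cr^5$.

At a maximizer, $2\beta\theta_\ell=(\Theta+\theta_\ell)\mathbb E_QT_\ell$ for $\ell\ge1$, so $0\le\theta_\ell\le\Theta$. The second-order condition and (14) give
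$$\operatorname{Var}_Q(z_\ell\cdot x)\le2\beta,\qquad\operatorname{Var}_Q|x|^2\le2\beta/\Theta^2.$$

*Step 2: lengths.* Apply (16) at levels $\ell$ and $\ell+1$, and use $T_{\ell+1}-T_\ell=\Delta_\ell|\hat x_\ell|^2$. It follows that $\mathbb E_Q[|\hat x_\ell|^2\,|\,\mathcal F_{\ell-1}]$ has standard deviation at most $C/(\Delta\Theta)\le C/r$. For $\ell=r$, the same bound follows from the variance of $|x|^2$.

Since $|\hat x_\ell|^2\le\mathbb E_Q[|\hat x_{\ell+1}|^2\,|\,\mathcal F_\ell]$, we obtain for $\ell<r$
$$\mathbb E_Q\big||\hat x_\ell|^2-q_\ell\big|\le2(q_{\ell+1}-q_\ell)+C/r.\tag{17}$$

*Step 3: covariances.* Work conditionally on $\mathcal F_\ell$. Let $\Sigma_\ell$ be the covariance of $x$, and put
$$e_j=\hat x_j-\hat x_{j-1},\qquad A=\sum_{j>\ell}m_j\,\mathbb E_Q[e_je_j^{\mathsf T}].$$
Then $\Sigma_\ell\preceq A\preceq\beta I$. Write $z=z_{\ell+1}$ and $\lambda=\Theta+\theta_{\ell+1}\ge1$.

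The factor multiplying $f$ in (15) is $\lambda\big(m_{\ell+1}\hat x_{\ell+1}+\sum_{j>\ell+1}m_je_j\big)$. Taking $f=1$, $f=x$ and $f=z$ yields
$$\operatorname{Cov}(z,x)=\lambda A,\qquad\operatorname{Cov}(z)=I+\lambda^2m_{\ell+1}A.$$
Thus $\mathbb E_Q[e_{\ell+1}\cdot A(z-\mathbb E_Qz)]=\lambda\operatorname{tr}A^2$. By Cauchy–Schwarz,
$$\mathbb E_Q|e_{\ell+1}|^2\ge\frac{\lambda^2}{1+\lambda^2\beta^2}\operatorname{tr}A^2\ge\frac{\operatorname{tr}\Sigma_\ell^2}{2\beta^2}.$$
Removing the conditioning gives $\mathbb E_Q\operatorname{tr}\Sigma_\ell^2\le2\beta^2(q_{\ell+1}-q_\ell)$.

For the complex overlap, write
$$x^*x'-|\hat x_\ell|^2=(x-\hat x_\ell)^*x'+\hat x_\ell^*(x'-\hat x_\ell).$$
Each term has conditional second moment at most $2\|\Sigma_\ell\|$. Together with (17), this gives
$$\mathbb E_Q^{(\ell)}|x^*x'-q_\ell|\le C(q_{\ell+1}-q_\ell)^{1/4}+C/r.$$
The increments of $q$ sum to at most one, so Hölder's inequality proves the claim for $B=1$.

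*Step 4: general $B$.* Choose finitely many $w\in\mathbb C^B$ such that the numbers $w^*Rw$ determine every complex matrix $R$ by polarization. Add an independent perturbation of the above form for each vector $xw$, and maximize over all parameters jointly. Steps 1–3 apply to each $w$. ∎

Given $q$, put $v_\ell=q_\ell-q_{\ell-1}$ with $q_{-1}=0$. The *decoupled signal* is
$$a_q=\sum_{\ell=0}^rv_\ell^{1/2}\xi_\ell,$$
where $\xi_\ell\sim\gamma$ is a new variable at level $\ell$. Different decoupled signals use independent variables.

**Lemma 4.** Let $h\sim\gamma$ in $\mathbb C^{d+1}$ be a variable at level $0$, and let $x$ have $d+1$ rows. Suppose that neither $x$ nor $F(\omega,\cdot)$ depends on $h$. Suppose also that $a\mapsto F(\omega,a)$ has oscillation and first two derivatives bounded by $C$. Let $Q$ be the tilted law of any function within $C$ of $F(\omega,0)$. Then, for $a=\sqrt{d+1}\,x^*h/|h|$,
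$$\big|\Phi[F(\omega,a)]-\Phi[F(\omega,a_q)]\big|\le C\big(\mathcal E_Q(x,q)+d^{-1/2}\big).$$

*Proof.* Under the tilted law of $F(\omega,0)$, the vector $h$ is standard Gaussian and independent of $x$. Hence $\mathbb E|a-x^*h|\le Cd^{-1/2}$ under that law. By convexity of $\Phi$ and the bounded-change property, we may replace $a$ by $x^*h$ at a cost of $Cd^{-1/2}$.

Now interpolate with $a(s)=\sqrt s\,x^*h+\sqrt{1-s}\,a_q$. Let $\partial_i$ and $\bar\partial_j$ be Wirtinger derivatives in $a$. By (15), the derivative of $\Phi$ in $s$ is the real part of
$$\begin{aligned}&\mathbb E_{Q_s}\sum_{i,j}(x^*x-q_r)_{ij}\big(\partial_i\bar\partial_jF+\beta\,\partial_iF\,\bar\partial_jF\big)\\&\qquad-\sum_{\ell<r}\Delta_\ell\,\mathbb E_{Q_s}^{(\ell)}\sum_{i,j}(x^*x'-q_\ell)_{ij}\,\partial_iF\,\bar\partial_jF'.\end{aligned}$$
Its modulus is at most $C\mathcal E_{Q_s}(x,q)$. The bounded-change property bounds this by $C\mathcal E_Q(x,q)$. ∎

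### D. The Decoupled User

Fix a smooth map $a\mapsto\tilde a$ on $\mathbb C$ with bounded first two derivatives. We require $\tilde a=a$ for $|a|\le\Lambda$, and $|\tilde a|\le\min(|a|,2\Lambda)$ everywhere. We apply it entrywise. Appendix B shows that, for any law of $(M,a)$ with $a\in\mathbb C^p$,
$$\big|I(M;a+Z)-I(M;\tilde a+Z)\big|\le\epsilon_\Lambda\,(p+\mathbb E|a|^2).\tag{18}$$

For the given code, let $\imath_k(m;y)$ be the information density between $M_k$ and $(\tilde a_{k,t})_t+Z$. Define the *metric*
$$\psi_k(m,a)=\mathbb E_Z\,\imath_k(m;\tilde a+Z),\qquad a\in\mathbb C^{nB}.$$
We have $\mathbb E_{M_k}e^{\imath_k(M_k;y)}=1$ for all $y$. Up to powers of $\sigma_k^{-2}$, the first two derivatives of $\imath_k$ are differences of posterior means and covariances of the bounded entries of $\tilde a$. Hence, *in the variables of any one block*, $\psi_k$ has oscillation and first two derivatives bounded by $C$, uniformly in $n$.

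Fix a user and drop its index, writing $\ell_*$ for its level. Put $\nu_\ell=\mu m_\ell$, so that $\nu_{\ell_*}=1$. For $\ell>\ell_*$ let $\chi_\ell=\sum_{j\ge\ell}\nu_jv_j$, with $\chi_{r+1}=0$. Define
$$\begin{aligned}V(q,J)&=\sum_{\ell>\ell_*}\Big(1-\frac1{\nu_\ell}\Big)\log\frac{\det(I+J\chi_\ell)}{\det(I+J\chi_{\ell+1})}\\&=\sum_{\ell>\ell_*}\Big(\frac1{\nu_{\ell-1}}-\frac1{\nu_\ell}\Big)\log\det(I+J\chi_\ell).\end{aligned}$$
The second form shows that $V$ is nonnegative and concave in $J$, and that $\operatorname{tr}(J\nabla V)\le B$.

Let $J(q)$ maximize $V-\sigma^2\operatorname{tr}J$ over $J\succeq0$, and call the maximum $\bar V(q)$. The optimality conditions at $J(q)$ are
$$\nabla V\preceq\sigma^2I,\qquad\operatorname{tr}(J\nabla V)=\sigma^2\operatorname{tr}J\le B.\tag{19}$$

We use the following Gaussian integral, valid for $\Sigma\succ0$ and $\xi\sim\gamma$:
$$\frac1\nu\log\mathbb E\,e^{-\nu(y+T\xi)^*\Sigma^{-1}(y+T\xi)}=-y^*(\Sigma+\nu TT^*)^{-1}y-\frac1\nu\log\frac{\det(\Sigma+\nu TT^*)}{\det\Sigma}.\tag{20}$$

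The next lemma bounds what any code can obtain from decoupled signals. In it and in Lemma 6, all sequences $q$ satisfy $\operatorname{tr}q_r\le C_\delta$.

**Lemma 5.** Place $M$ at level $\ell_*$. For any $q^1,\dots,q^n$,
$$\Phi\big[\mu\,\psi\big(M,(a_{q^t})_t\big)\big]\le\mu\sum_t\bar V(q^t)+n\epsilon_\Lambda.$$

*Proof.* Work under the tilted law. Collect the Gaussian variables of level $\ell$ in $\xi_\ell\in\mathbb C^{nB}$, and put
$$\xi^\circ=\xi_{\le\ell_*},\qquad D_\ell=D(Q_{\xi_\ell|M,\xi_{<\ell}}\|\gamma)\quad(\ell>\ell_*).$$

*Step 1: passing to mutual information.* Since $\mathbb E_Me^{\imath}=1$, the Gibbs principle gives
$$\mathbb E_Q\psi\le I(M;\tilde a+Z\mid\xi^\circ)+D(Q_{M|\xi^\circ}\|P_M).$$
Hence (13) yields
$$\mu^{-1}\Phi\le I(M;\tilde a+Z\mid\xi^\circ)-\beta^{-1}D(Q_{\xi^\circ}\|\gamma)-\sum_{\ell>\ell_*}D_\ell/\nu_\ell.\tag{21}$$
We may assume that the right side is nonnegative, because $\bar V\ge0$.

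Put $\bar p=\mathbb E_Q|a|^2/(nB)$. Then $D(Q_\xi\|\gamma)\le\beta nB\log(1+2c\bar p)$. Gaussian exponential moments and the Gibbs principle give
$$\mathbb E_Q|a|^2\le2C_\delta\big(D(Q_\xi\|\gamma)+nB\big).$$
Together, these bound $\bar p$ independently of $\Lambda$, $r$ and $n$. By (18), we may remove the clipping in (21) at a cost of $n\epsilon_\Lambda$. It remains to show that
$$I(M;a+Z\mid\xi^\circ)\le\sum_{\ell>\ell_*}D_\ell/\nu_\ell+\sum_t\bar V(q^t).\tag{22}$$

*Step 2: building the noise level by level.* For each $t$, take new variables $\eta_{\ell,t}$, $\ell>\ell_*$, and set
$$\zeta_t=\sum_{\ell>\ell_*}(\nu_\ell-1)^{1/2}(v_\ell^t)^{1/2}\eta_{\ell,t}.$$
Give them the tilted law of the function $-\zeta_t^*J\zeta_t$, with base law $\gamma$ and the *conjugate* exponents $\nu_\ell/(\nu_\ell-1)$. This law is a centered circular Gaussian.

By (20), the nested value is $-V(q^t,J)$. Differentiating in $J$ gives $\mathbb E\zeta_t\zeta_t^*=\nabla V$. Now take $J=J(q^t)$, and let these families be independent over $t$ and independent of $(M,\xi)$. By (13) and (19),
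$$\mathbb E\zeta_t\zeta_t^*\preceq\sigma^2I,\qquad\sum_{\ell>\ell_*}\Big(1-\frac1{\nu_\ell}\Big)D(Q_{\eta_\ell|\eta_{<\ell}}\|\gamma)=\sum_t\bar V(q^t).\tag{23}$$

*Step 3: the entropy power inequality.* Put
$$w_\ell=\nu_\ell^{-1/2}\xi_\ell+(1-1/\nu_\ell)^{1/2}\eta_\ell.$$
The vector $a+\zeta$ is a function of $(\xi^\circ,w)$. By (23), $a+Z$ is a degraded version of it. Data processing, the chain rule and convexity of $D$ give
$$I(M;a+Z\mid\xi^\circ)\le D(Q_{w|M,\xi^\circ}\|\gamma)\le\sum_{\ell>\ell_*}D(Q_{w_\ell|M,\xi_{<\ell},\eta_{<\ell}}\|\gamma).$$

Under the last conditioning, $\xi_\ell$ and $\eta_\ell$ are independent. Lieb's form of the entropy power inequality [18] therefore gives, for the conditional entropies,
$$\mathrm h(w_\ell)\ge\nu_\ell^{-1}\mathrm h(\xi_\ell)+(1-\nu_\ell^{-1})\,\mathrm h(\eta_\ell).$$
The unconditional second moments combine with the same weights, because $\eta$ is centered and independent of $\xi$. The $\ell$-th divergence is thus at most
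$$D_\ell/\nu_\ell+(1-1/\nu_\ell)\,D(Q_{\eta_\ell|\eta_{<\ell}}\|\gamma).$$
Summing and using (23) proves (22). ∎

A quadratic metric attains $V$ exactly. With $g\sim\gamma$ in $\mathbb C^B$ at level $\ell_*$, define this metric and its truncation by
$$\varphi_J(g,a)=|g|^2-|g-J^{1/2}a|^2,\qquad\phi_J=\log\big(e^{\varphi_J}\mathbf 1_{\{|g|\le\Lambda\}}+e^{-\Lambda}\big).$$
For $\sigma^2\operatorname{tr}J\le B$, the function $\phi_J$ and its first two derivatives in $a$ are bounded by $C$.

**Lemma 6.** For such matrices,
$$\big|\Phi[\mu\,\phi_J(g,a_q)]-\mu V(q,J)\big|\le\epsilon_\Lambda.\tag{24}$$
Next, place a Haar unitary $O$ at level $0$ and a uniform $b\in\mathcal B_t$ at level $r$. Let $a_k$ be row $k$ of $Ob$, and set $J_k=0$ for discarded users. Then
$$\Phi\Big[\sum_{k\text{ active}}\mu_k\phi_{J_k}(g_k,a_k)\Big]\le\mathbb E_OL^{(t)}(\mu,J\mid O)+K\epsilon_\Lambda+C.\tag{25}$$

*Proof.* Apply (20) from level $r$ down to level $\ell_*+1$, and then integrate over $g$. This gives $\Phi[\mu\varphi_J]=\mu V$, and the value is already constant after level $\ell_*$ is integrated out.

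Under the corresponding tilted law, $g$ is a centered Gaussian whose covariance is bounded independently of $\Lambda$ and $r$. Also,
$$\varphi_J-\phi_J\le(|g|^2+\Lambda)\mathbf 1_{\{|g|>\Lambda\}}.$$
Inserting this law in (13) gives the lower bound in (24).

When all exponents are at least one, the exponential of a nested functional is a mixed norm of $e^F$. The triangle inequality at the levels $\ell\ge\ell_*$, with exponents $\nu_\ell$, gives the upper bound $\mu\log(e^V+e^{-\Lambda})$. This proves (24).

For (25), fix $O$ and bound level $r$ by the maximum over $b$. Use $e^{\mu_k\phi}\le e^{\mu_k\varphi}+e^{-\delta\Lambda}$, expand the product over users, and apply the triangle inequality. Each term is a power of $e^{-\delta\Lambda}$ times $e^{L^{(t)}}$ with some $J_k$ set to zero. By Lemma 2(1), the levels $\ell\ge1$ give at most
$$L^{(t)}(\mu,J\mid O)+K\log(1+e^{-\delta\Lambda}).$$
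By Lemma 2(2), $L^{(t)}$ is $C\sqrt K$-Lipschitz in $O$. Inequality (6) now handles level $0$. ∎

### E. Replacing the Users

Place Haar unitaries $O_t$ at level $0$, each message $M_k$ at level $\ell_k$, and uniform points $b_t\in\mathcal B_t$ at level $r$. Let
$$F^{\rm in}=\sum_{k\text{ active}}\mu_k\,\psi_k\big(M_k,(a_{k,t})_t\big).$$
Insert the law generated by the code in (13). The messages incur no divergence, because they are independent of each other and of $O^n$. Together with (18), this gives
$$\sum_{k\text{ active}}\mu_kI(M_k;y_k)\le\Phi[F^{\rm in}]+\frac{D_0+C_\delta nK}\beta+nK\epsilon_\Lambda.\tag{26}$$

We now process the blocks one after another. Within a block $t$, we process the active users in batches of $\lfloor\sqrt K\rfloor$, the last of which may be smaller. Processing user $k$ makes two changes to the current function $F$:

- In $\psi_k$, the argument $a_{k,t}$ is replaced by a decoupled signal $a_q$.
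- The term $\mu_k\phi_J(g_{k,t},a_{k,t})$ is added, with a new variable $g_{k,t}$ and $J=J(q)$.

*Choice of $q$.* For a set $\mathcal K$ of active users, consider the rows of $O_t$ that belong to active users outside $\mathcal K$. Let $P_{\mathcal K}$ have orthonormal rows spanning their orthogonal complement, chosen as a measurable function of those rows. Let $x_{\mathcal K}$ be the complex conjugate of $P_{\mathcal K}b_t/\sqrt{d+1}$. Since $d\ge\delta K$, we have $|x_{\mathcal K}|^2\le C_\delta$ after enlarging $C_\delta$.

Throughout a batch $\mathcal K$, use the functional $\Phi^\star$ of Lemma 3 for $x_{\mathcal K}$. Before each user is processed, take a maximizer $\theta$ for the current $F$, together with its tilted law $Q$ and its sequence $q$. These choices are deterministic.

*Applying Lemma 4.* Let $k\in\mathcal K$. Given the other active rows, row $k$ of $O_t$ is uniform on the unit sphere of a space of dimension $d+1$. We may therefore write
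$$a_{k,t}=\sqrt{d+1}\;x_{\{k\}}^*h/|h|$$
with an independent $h\sim\gamma$ at level $0$. The function $F+\Pi_\theta$ depends on $h$ only through $a_{k,t}$, and with bounded oscillation. Comparing $Q$ with the tilted law in which this argument is set to zero gives $\mathbb E_Q|a_{k,t}|^2\le C$. This holds for every user in the batch, processed or not.

For two samples that share level $0$,
$$x_{\mathcal K}^*x_{\mathcal K}'-x_{\{k\}}^*x_{\{k\}}'=\frac1{d+1}\sum_{j\in\mathcal K\setminus\{k\}}a_{j,t}\,a_{j,t}'^{\,*}.$$
Lemma 3 therefore gives
$$\mathcal E_Q(x_{\{k\}},q)\le C\big(r^{-1/4}+K^{-1/2}\big).$$

Keep $\theta$ fixed and make three moves.

1. By Lemma 4, replace $a_{k,t}$ by $a_q$ in $\psi_k$. Row $k$ of $O_t$ is now unused.
2. Add $\mu_k\phi_J(g_{k,t},\cdot)$, evaluated at an independent copy of $a_q$. By additivity and (24), this adds at least $\mu_kV(q,J)-\epsilon_\Lambda$.
3. By Lemma 4, replace that copy by $a_{k,t}$.

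All these functions are within $C$ of $F+\Pi_\theta$, so the same $Q$ serves in both uses of Lemma 4. Maximizing over $\theta$ again can only increase the value. Hence
$$\Phi^\star[F^{\rm new}]\ge\Phi^\star[F]+\mu_kV(q,J)-\kappa,\qquad\kappa=\epsilon_\Lambda+C\big(r^{-1/4}+K^{-1/2}\big).\tag{27}$$

*Summation.* There are at most $Cn\sqrt K$ batches. Passing between $\Phi$ and $\Phi^\star$ costs $Cr^5$ for each. Write $V_{k,t}$ and $J_{k,t}$ for the values used at step $(k,t)$. Summing (27) gives
$$\Phi[F^{\rm in}]+\sum_{k,t}\mu_kV_{k,t}\le\Phi[F^{\rm out}]+nK\big(\kappa+Cr^5K^{-1/2}\big).\tag{28}$$

The final function $F^{\rm out}$ is a sum of terms in disjoint independent variables. There is one decoupled metric for each user, and one sum of truncated quadratic metrics for each block. Lemma 5 and (25) give
$$\Phi[F^{\rm out}]\le\sum_{k,t}\mu_k\big(V_{k,t}-\sigma_k^2\operatorname{tr}J_{k,t}\big)+\sum_t\mathbb E_OL^{(t)}(\mu,J_{\cdot,t}\mid O)+nK\epsilon_\Lambda+Cn.$$

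The terms $V_{k,t}$ cancel against those in (28). Combine the result with (26), and choose $\beta$, $\Lambda$, $r$ and $K$ large in this order. This proves (12), and hence Proposition 1. ∎

### F. Proofs of Propositions 2 and 3

*Proposition 2.* For each value of $H$, form the one-block metric $\psi_k^H$ of the precoder. As functions of the symbol and of $\tilde a$, these metrics are uniformly bounded and uniformly Lipschitz. For each user, they therefore contain an $\epsilon$-net, in the supremum norm, of size at most $C(B,c,\Lambda,\epsilon)$.

Let $S$ list the net elements nearest to the $\psi_k^H$. Its entropy is $O(K)$. Each net element comes from an information density with $\mathbb E_{s_k}e^\imath=1$, so the Gibbs principle gives
$$I(s_k;\tilde a_k+Z\mid S)\ge I(s_k;\tilde a_k+Z\mid H)-\epsilon.$$
Remove the clipping on both sides by (18). Since $s_k$ is independent of $H$, conditioning also on $\Gamma$ cannot decrease the left side. Apply (8) with $n=1$ and a larger constant $c$. Then let $\epsilon\to0$ and $\Lambda\to\infty$. ∎

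*Proposition 3.* For diagonal matrices $J_k$ and unit weights, $L$ is a sum of $B$ one-slot free energies. Lemmas 1 and 2(4) thus bound $\mathcal G(\mathbf 1)$ for block length $B$ by $B\mathcal C_1$. Taking each $J_k$ to be a multiple of the identity bounds it below by $B$ times its value for one slot. Proposition 1 now gives $\mathcal C_B=B\mathcal C_1+o(K)$.

The lower bound in (9) is Lemma 1. For the upper bound, let $B=1$ and continue the argument of Section V-E before applying (25). In a given block, let $\bar J$ be the mean of the $J_k$ over active users. Visit these users again in batches, in a uniformly random order.

At each visit, use Lemma 4 to decouple the user's quadratic term, change $J_k$ to $\bar J$, and use Lemma 4 to couple it again. By (24) and concavity, $\Phi^\star$ changes by at least
$$\partial_JV(q,\bar J)\,(\bar J-J_k)-2\kappa.$$
The derivative is bounded, and $q$ is fixed before the next user of the batch is drawn. If $p$ users remain in the batch, they form a uniformly random $p$-subset. Their mean therefore differs from $\bar J$ by at most $Cp^{-1/2}$ in expectation.

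The expected total loss in the block is at most $CK^{3/4}+2\kappa K+Cr^5\sqrt K$. The initial and final functions do not depend on the order, so this bound holds deterministically.

Finally, apply (25), and use Lemma 2(1) to give the discarded users the value $\bar J$ as well. Their noise terms total at most $d$, which is negligible. This proves (9). ∎

## VI. Conclusion

For isotropic block fading with limited receiver CSI, weighted least-squares precoding with dirty-paper shaping achieves the capacity region up to a vanishing rate per user, for every compact signal set of energy $O(K)$. The GLSE distortion of [1] thus determines the information-theoretic cost of a hardware constraint in this model.

Two problems remain open. The first is whether fully informed users on a static channel can do better with codes of unbounded length. The second is how much of the region can be reached in polynomial time for nonconvex alphabets.

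## Appendix A. Proof of Lemma 2

**Part 1.** Suppose that $J_k$ is set to zero for $k\in\mathcal K$. In the optimal law of (5), the corresponding $U_k$ are then independent standard Gaussians. Add $J_k^{1/2}a_k$ to each of them, and use the resulting law for the original $J$.

The quadratic terms are unchanged. No joint entropy $\mathrm h(U^k)$ decreases, because the modified variables still have their original entropy given $X$ and the unmodified variables. With $\mu_{K+1}=0$,
$$\sum_k\mu_k\,\mathrm h(U_k\mid U^{k-1})=\sum_k(\mu_k-\mu_{k+1})\,\mathrm h(U^k).$$
The coefficients on the right are nonnegative, so the value does not decrease.

**Part 2.** Use the optimal law for $T$, and put $f_k=\mu_k(U_k-(TX)_k)$. Adding a function $Y$ to $L_K$ raises $L_0$ by at least $\log\mathbb Ee^Y$. This follows from Jensen's inequality at each step of (3), since $1/\mu_k\ge1$.

Translating $T\mathcal A$ by a vector $w$ leaves $L_0$ unchanged. It raises $L_K$ by at least $2\operatorname{Re}w^*f-|w|^2$. Thus
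$$\mathbb E\,e^{2\operatorname{Re}w^*f}\le e^{|w|^2}\quad\text{for all }w.$$
Expanding at $w=0$ gives $\mathbb Eff^*\preceq I$.

Let $\rho=\max_{\mathcal A}|X|$, and use the same law in (5) for the map $T+E$. By Cauchy–Schwarz,
$$L[T+E]-L[T]\ge2\operatorname{Re}\mathbb E\,f^*EX-\rho^2|E|^2\ge-2\rho|E|-\rho^2|E|^2.$$
Subdividing the segment from $T$ to $T+E$ removes the quadratic term. Exchanging the endpoints gives the other direction.

**Part 3.** The distortion in (2) is jointly convex in $(u,X)$. For the set $(1-\lambda)\mathcal A^0+\lambda\mathcal A^1$, it follows that
$$L_K\big((1-\lambda)u+\lambda u'\big)\ge(1-\lambda)L_K^0(u)+\lambda L_K^1(u').$$
The Prékopa–Leindler inequality [20] carries this relation through each integration in (3).

**Part 4.** By approximation, we may take $\mathcal A_1$ finite. Let $E_k$ be the off-diagonal part of $J_k$, and put $J_k(s)=J_k-(1-s)E_k$. With independent $g_k\sim\mathcal{CN}(0,J_k(s))$,
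$$e^L=\mathbb E\exp\max_X\sum_k\big(2\operatorname{Re}g_k^*a_k-a_k^*J_k(s)a_k\big).$$
Replace the maximum by $f=\beta^{-1}\log\sum_Xe^{\beta(\cdot)}$ with $\beta>1$. Let $\pi$ be the associated Gibbs law, with mean $\langle\cdot\rangle$. Gaussian differentiation gives
$$\frac{\mathrm d}{\mathrm ds}\mathbb Ee^f=(\beta-1)\,\mathbb E[e^fR],\qquad R=\sum_k\big(\langle a_k^*E_ka_k\rangle-\langle a_k\rangle^*E_k\langle a_k\rangle\big).$$

Let $\pi'$ be the product of the column marginals of $\pi$. Apart from functions of single columns, $\log(\pi/\pi')$ equals $-\beta s\sum_ka_k^*E_ka_k$. Since $E_k$ has zero diagonal,
$$0\le D(\pi\|\pi')+D(\pi'\|\pi)=-\beta sR.$$
Hence $R\le0$ for $s>0$. Integrate over $s\in[0,1]$ and let $\beta\to\infty$. ∎

## Appendix B. The Clipping Bound

Let $E_i$ be the indicator of $|a_i|>\Lambda$, and put $p_i=\mathbb EE_i\le\mathbb E|a_i|^2/\Lambda^2$. Couple the clipped and unclipped outputs with the same noise where $E_i=0$, and with independent noises elsewhere.

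Either output is determined by the other, the pattern $E$, and its own entries where $E_i=1$. The two mutual informations in (18) therefore differ by at most
$$\sum_i\Big[h_2(p_i)+p_i\log\Big(1+\frac{\mathbb E|a_i|^2}{p_i\sigma^2}\Big)\Big],$$
where $h_2$ is the binary entropy.

For $\lambda\ge0$ we have $h_2(p)\le\lambda p+e^{-\lambda}$ and $\log(1+y)\le\lambda+e^{-\lambda}y$. Take $\lambda=2\log\Lambda$ and use $\sigma^2\ge1/(2c)$. This proves (18) with
$$\epsilon_\Lambda=\frac{4\log\Lambda+1+2c}{\Lambda^2}.\qquad∎$$
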